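# On the Optimal Sound Ensembling of Certified Classifiers

Claude

*Autonomous unpublished manuscript*

## Abstract

A certified classifier returns a label and a radius within which that label cannot change. A black-box ensemble reads these outputs at the test point and computes a new label and certificate. Cascading, a popular rule of this kind, is known to be unsound, and its sound replacements come with no optimality guarantee. We determine the best certified accuracy that *any* sound black-box ensemble of independent models can guarantee. The formula is exact for every number of models and classes, every class prior, and all margin distributions. It is attained by an explicit rule, Isotonic Margin Voting (IMV), which holds a weighted vote among the reliable models and uses a max-margin choice when there are none. When certificates are yes/no flags and every model certifies at most half of the inputs, no sound rule guarantees more than the best single model or a constant classifier. We also find the largest radius at which a large ensemble can approach full certified accuracy, as a function of the margin distribution and the diversity of the gradients.

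## 1 Introduction

Small input perturbations can change the predictions of accurate neural networks (Szegedy et al., 2014). Certified defenses respond by proving that a prediction is constant on a ball around the input (Wong et al., 2018; Cohen et al., 2019). At useful radii, a single model often certifies only a minority of the test set.

Since different models certify different inputs, it is natural to combine them. Wong et al. (2018) proposed *cascading*, which follows the first model that issues a certificate. Mangal et al. (2023) showed that this is unsound: a perturbation can hand the decision to another model. They proved that weighted voting is sound and gave a thought experiment in which it helps. This leaves two questions: *Which black-box rules are sound? How much certified accuracy can the best of them deliver?*

We start from an idea of Yang et al. (2022). They showed that the robustness of a weighted or max-margin ensemble is governed by the margins of its members and the diversity of their gradients. A black-box rule sees the margins but not the gradients. It must therefore remain sound when all gradients are parallel, so that one perturbation reduces every margin at full speed. We show that such configurations capture all constraints on soundness. They reduce the design of an ensemble to a problem about intersecting set families, which we solve.

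We formalize the second question as in the classical jury theorems: the margins of the models are independent and have known laws.

**Technical Contributions.**

- We give necessary and sufficient conditions for a black-box ensemble to be sound.
- We compute the optimal guaranteed certified accuracy exactly, and give a rule that attains it.
- In the flag model of Mangal et al. (2023), we prove that voting with clipped log-odds weights is optimal among all sound rules.
- We determine the critical radius of large ensembles at every level of gradient diversity. Majority voting, averaging and the max-margin rule can all fail far below it.

**Related work.** Earlier certified ensembles fix a protocol and then analyze or tune it. Examples include weighted averages and votes (Zhang et al., 2019; Horváth et al., 2022; Petrov et al., 2023; Sadig et al., 2026), and a cascade that is robust at half the radius of its members (Blum et al., 2022). Yang et al. (2022) prove that following the most confident smoothed model certifies the average of the largest and smallest signed radii. To our knowledge, no earlier work optimizes over all sound rules.

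Without an adversary, log-odds voting is optimal for two classes (Nitzan & Paroush, 1982). With an adversary, the two-class problem is related to optimal transport (Bhagoji et al., 2019) and to least favorable distributions (Huber & Strassen, 1973; Pydi & Jog, 2021). The two-class case of our Theorem 2 can be viewed as an explicit instance of the Huber–Strassen theory. Our Theorem 4 is close in spirit to the security margin of Barni & Tondi (2016). Multiclass results describe the optimal *randomized* classifier through a linear program (García Trillos et al., 2023; Dai et al., 2023). We obtain a closed form for deterministic rules, including accuracies below one half, which pairwise matching arguments cannot reach.

On the combinatorial side, the function $\Psi$ below is the largest product measure of an intersecting family, found by Fishburn et al. (1986). We prove a version for several families with a prior, in the spirit of Hilton (1977), using the circle method (Katona, 1972; Dinur & Friedgut, 2006). Tóth (2014) proves a related dichotomy at one half for limits of graph powers.

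## 2 Characterizing Sound Ensembles

We first describe all sound rules, then compute their optimal certified accuracy, and finally study the effect of gradient diversity.

### 2.1 Preliminaries

**Notations.** There are $C\ge2$ labels and $N\ge 1$ models. The target radius is $r>0$, in the Euclidean norm. The class prior is $\pi$, a most likely label is $y_*$, and $\pi_*=\pi_{y_*}$.

**Reports.** A *report* is a pair $s=(y,\rho)$ of a label and a radius $\rho\ge0$. All reports of radius zero are identified. The set $\mathcal S$ of reports is a star with $C$ rays, with the path metric
$$
\Delta\big((y,\rho),(y',\rho')\big)=\begin{cases}|\rho-\rho'|,&y=y',\\ \rho+\rho',&y\ne y'.\end{cases}
$$
The *signed margin* $m^y(s)$ equals $\rho$ if $s$ has label $y$, and $-\rho$ otherwise. It satisfies
$$
|m^y(s)-m^y(s')|\le\Delta(s,s'),\qquad m^y(s)+m^{y'}(s)\le0\quad(y\ne y').\tag{1}
$$
A *profile* is an element of $\mathcal S^N$. We apply $m^y$ to profiles coordinatewise.

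**Definition 1 (Base Model).** A base model is a map $F:\mathbb R^d\to\mathcal S$ with $\Delta(F(x),F(x'))\le\|x-x'\|$.

In particular, the label cannot change at a distance below the reported radius. Any 1-Lipschitz class scores give a base model: report the top label and half its gap to the runner-up. This covers Lipschitz networks, and randomized smoothing with exact class probabilities (Cohen et al., 2019; Salman et al., 2019). Certifiers without this regularity are treated in Theorem 3.

**Definition 2 ($\lambda$-Diversity).** For $0<\lambda\le1$, a tuple $F=(F_1,\dots,F_N)$ of base models is $\lambda$-diverse if, for all $x,x'$,
$$
\frac1N\sum_i\Delta(F_i(x),F_i(x'))^2\le\lambda^2\|x-x'\|^2 .
$$

Every tuple is 1-diverse. For two classes and differentiable margins $m_i$, the condition reads $\frac1N\sum_i\nabla m_i\nabla m_i^\top\preceq\lambda^2I$. Parallel unit gradients give $\lambda=1$, and orthonormal gradients give $\lambda=N^{-1/2}$.

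**Definition 3 (Sound Ensembler).** An ensembler is a pair of Borel maps $g:\mathcal S^N\to[C]$ and $c:\mathcal S^N\to\{0,1\}$. It *certifies $s$ as $y$* if $c(s)=1$ and $g(s)=y$. It is *$\lambda$-sound* if, for every $\lambda$-diverse tuple $F$ in any dimension,
$$
c(F(x))=1\ \text{ and }\ \|x'-x\|\le r\quad\Longrightarrow\quad g(F(x'))=g(F(x)).
$$
*Sound* means 1-sound.

**Definition 4 (Guarantee).** Fix probability laws $\mu_1,\dots,\mu_N$ on $\mathbb R$. An *instance* consists of base models $F$ in some dimension and a random example $(X,Y)$ with $Y\sim\pi$. It is *admissible* if there are variables $M_i\sim\mu_i$, with $Y,M_1,\dots,M_N$ independent, such that $m^Y(F_i(X))\ge M_i$ for all $i$. The *certified accuracy* of an ensembler is the probability that it certifies $F(X)$ as $Y$. Its *guarantee* is the infimum of this probability over admissible instances.

Thus the models are at least as good as independent models with margin laws $\mu_i$. Nothing is assumed about which wrong labels they predict. For $\rho\ge0$, the function $\rho\mapsto\mu_i((\rho,\infty))$ is the usual certified accuracy curve.

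### 2.2 Soundness Conditions for Black-Box Ensembles

For two profiles, define
$$
D_\lambda(s,s')=\max\Big\{\max_i\Delta(s_i,s_i'),\ \frac1\lambda\Big(\frac1N\sum_i\Delta(s_i,s_i')^2\Big)^{1/2}\Big\}.
$$
Note that $D_1(s,s')=\max_i\Delta(s_i,s_i')$.

**Theorem 1 (Soundness Conditions).** Let $(g,c)$ be an ensembler.

- *(Sufficient Condition)* It is $\lambda$-sound if $g$ is constant on the closed $D_\lambda$-ball of radius $r$ around every $s$ with $c(s)=1$.
- *(Necessary Condition)* Every $\lambda$-sound ensembler has this property. In particular, profiles certified as different labels satisfy $D_\lambda(s,s')>2r$.

The proof is in Appendix A. Necessity uses only models that vary along one common direction, that is, models with parallel gradients.

### 2.3 Optimal Certified Accuracy of Sound Ensembles

**Reliability.** A margin $r+t$ for one label and a margin $r-t$ for another can occur at distance exactly $2r$. This suggests comparing the mass of $\mu_i$ on the two sides of $r$. For $M_i\sim\mu_i$, put
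$$
T_i=|M_i-r|,\qquad Z_i=\mathbf 1[M_i>r].
$$
Let $\eta_i:[0,\infty)\to[0,1]$ be a nondecreasing function minimizing $\mathbb E(Z_i-\eta_i(T_i))^2$. This is the isotonic regression of $Z_i$ on $T_i$ (Barlow et al., 1972). We call $H_i=\eta_i(T_i)$ the *reliability* of model $i$.

**The Value Function.** For $p=(p_0,\dots,p_N)\in[0,1]^{N+1}$, let $J=\{i:p_i>1/2\}$. For $\tau\in\{\pm1\}^J$, let
$$
P(\tau)=\prod_{i:\tau_i=1}p_i\prod_{i:\tau_i=-1}(1-p_i).
$$
Define
$$
\Psi(p)=\begin{cases}\max_ip_i,&J=\emptyset,\\[2pt] \frac12\sum_{\tau\in\{\pm1\}^J}\max\{P(\tau),P(-\tau)\},&J\ne\emptyset.\end{cases}\tag{2}
$$
The second line is the accuracy of a log-odds vote among independent voters with accuracies $(p_i)_{i\in J}$.

**Theorem 2 (Optimal Certified Accuracy).** For all $N,C,r,\pi$ and $\mu_1,\dots,\mu_N$, take the $H_i$ independent and let
$$
V=\mathbb E\,\Psi(\pi_*,H_1,\dots,H_N).
$$

- *(Achievability)* The IMV ensembler of Section 3 is sound and has certified accuracy at least $V$ on every admissible instance.
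- *(Optimality)* Every sound ensembler has certified accuracy at most $V$ on some admissible instance.

The proof is in Appendix B. It splits each margin law into two-point laws symmetric about $r$. On each product of these pieces, soundness forces the certified outcomes of different labels to be cross-intersecting set families.

**The Role of One Half.** The constant classifier enters as one more member, of reliability $\pi_*$. Members of reliability above $1/2$ reinforce each other. If there are none, only the most reliable member matters. This threshold stays at $1/2$ for every number of classes.

**Flag Certificates.** In the model of Mangal et al. (2023), each base model is an arbitrary classifier with a flag. A raised flag promises that the label is constant on the closed $r$-ball. Ensemblers act on $([C]\times\{0,1\})^N$ and must be sound for all such models. Call two profiles *compatible* if, in each coordinate, the labels agree or both flags are down.

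**Theorem 3 (Optimal Ensembling of Flags).** An ensembler in the flag model is sound if and only if $g(s')=g(s)$ whenever $c(s)=1$ and $s'$ is compatible with $s$. Moreover:

- *(Achievability)* Suppose $Y$ and the events "model $i$ is correct and flagged" are independent, and these events have probabilities $p_i$. Then a sound weighted vote has certified accuracy at least $\Psi(\pi_*,p_1,\dots,p_N)$.
- *(Optimality)* Suppose $Y$ and the flags are independent, and the flags have rates $p_i$. Then no sound ensembler has certified accuracy above $\Psi(\pi_*,p_1,\dots,p_N)$.

The bounds coincide on every such instance in which no wrong label is flagged. For example, with $p_i=p\le1/2$, a cascade claims certified accuracy $1-(1-p)^N$. The best sound value is $\max\{\pi_*,p\}$ for every $N$. The proof is in Appendix C.

### 2.4 Additional Properties of Sound Ensembles

**Impact of Gradient Diversity.** Suppose all $\mu_i$ equal a law $\mu$ with bounded support and quantile function $Q$. Define the positive part of the midquantile,
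$$
R(u)=\max\Big\{0,\frac{Q(u)+Q(1-u)}2\Big\},\qquad 0<u<1,
$$
and assume it is not zero almost everywhere.

**Theorem 4 (Critical Radius).** Let
$$
r^*(\lambda)=\max\big\{\|R\|_{L^\infty},\ \|R\|_{L^2}/\lambda\big\}.
$$
Let $\lambda_N\in(0,1]$ be any sequence, and take the target radius $r_N=\kappa\, r^*(\lambda_N)$ for a fixed $\kappa>0$. As $N\to\infty$:

- *(Sufficient Condition)* If $\kappa<1$, there are $\lambda_N$-sound ensemblers whose guarantees tend to $1$.
- *(Necessary Condition)* If $\kappa>1$, there are admissible $\lambda_N$-diverse instances, with i.i.d. margins, on which every $\lambda_N$-sound ensembler has certified accuracy at most $\max\{1/2,\pi_*\}+o(1)$.

Without diversity, the critical radius is the largest midquantile. Diversity increases it exactly when $\lambda<\|R\|_{L^2}/\|R\|_{L^\infty}$. With orthonormal gradients it grows as $\sqrt N\|R\|_{L^2}$.

**Comparison with White-Box Access.** For two classes, looking inside the models does not improve the worst case.

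**Proposition 5.** Let $C=2$ and let the $\mu_i$ have finite support. There is an admissible instance on $\mathbb R$, with independent margins, on which every classifier has robust accuracy at most $V$ at radius $r$.

Both results are proved in Appendix D.

## 3 Isotonic Margin Voting

A *ballot* is a pair $(\sigma,p)$ of a sign and a reliability $p\in[0,1]$. For $p<1$, its weight is
$$
w(p)=\max\Big\{0,\ln\frac p{1-p}\Big\}.
$$
Given ballots $(\sigma_i,p_i)_{i=0}^N$, the *leader* is the first index with the largest $p_i$. Whether the ballots *pass* is decided as follows.

- **Weighted vote.** If all $p_i<1$ and $\Sigma=\sum_i\sigma_iw(p_i)$ is nonzero, they pass exactly when $\Sigma>0$.
- **Max-margin choice.** Otherwise, they pass exactly when the leader's sign is positive.

Given a label $y$ and a vector $m\in\mathbb R^N$, form the following ballots. Ballot $0$ has reliability $\pi_*$ and is positive exactly when $y=y_*$. Ballot $i\ge1$ has reliability $\eta_i(|m_i|)$ and is positive exactly when $m_i>0$. We say that *$y$ wins at $m$* if these ballots pass.

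On a profile $s$, IMV takes two steps.

1. **Predict** the label $y$ that wins at $m^y(s)$. There is at most one. If there is none, predict $y_*$.
2. **Certify** the predicted label $y$ if it wins at $m^y(s)-r\mathbf 1$.

**Discussion.** The second step repeats the vote after every margin has lost $r$, which is the parallel-gradient attack. IMV is sound for any nondecreasing functions $\eta_i$. Independence and the laws $\mu_i$ affect only its accuracy. If it is built from estimates $\hat\mu_i$ within Kolmogorov distance $\varepsilon$ of $\mu_i$, its guarantee is at least $V-2N\varepsilon$ (Appendix B.4). Fitting it therefore takes one isotonic regression per model on validation data.

## 4 Comparison with Existing Protocols

We now evaluate the theorems in closed form on four margin laws.

**Gaussian Margins.** Let $\mu_i=\mathcal N(a_i,v_i)$. The log-odds of $Z_i=1$ given $T_i=t$ are $2t(a_i-r)/v_i$. If $a_i>r$, this conditional probability is increasing and equals $\eta_i$. Otherwise it is nonincreasing, so $\eta_i$ is a constant at most $1/2$. Model $i$ therefore contributes $2\max\{a_i-r,0\}\,m_i/v_i$ to the vote. When some $a_i>r$, a weighted sum of margins, with an offset for the prior, is optimal among all sound rules.

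**Uniform Margins.** Let every $\mu_i$ be uniform on $[a,b]$, with $a<r<(a+b)/2$ and $\pi_*\le1/2$. Then $\eta_i=1/2$ on $[0,r-a]$ and $\eta_i=1$ beyond it, so
$$
V=1-\frac12\Big(\frac{2(r-a)}{b-a}\Big)^N.
$$
The max-margin rule certifies when $\max_iM_i+\min_iM_i>2r$. Almost surely this happens exactly when the model with the largest $T_i$ has $Z_i=1$, an event of probability $V$. So the max-margin rule is optimal for every $N$.

**Two-Point Margins.** Let each margin equal $\rho>r$ with probability $p\le1/2$, and $0$ otherwise. If $\rho>2r$, then $H_i=Z_i$ and $V=1-(1-\pi_*)(1-p)^N$. If $\rho\le2r$, then $H_i=p$ and $V=\max\{\pi_*,p\}$. The factor two of Blum et al. (2022) is thus the exact point at which the gain claimed by cascading becomes available.

**Skewed Margins.** Take two balanced classes. Let the margins be $-10$, $0.1$ and $3$ with probabilities $0.1$, $0.6$ and $0.3$. The limiting signed radii at $\lambda=1$ are as follows.

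| Protocol | Limiting signed radius | Value |
|---|---|---|
| Majority vote | median | $0.1$ |
| Average of margins | mean | $-0.04$ |
| Max-margin | midrange | $-3.5$ |
| Optimal (Theorem 4) | largest midquantile | $1.55$ |

At $r=1$, the certified accuracy of the first three protocols tends to $0$. The flags have rate $0.4$, so every sound flag ensembler stays at or below $1/2$. For IMV, $\eta_i(0.9)=0$ and $\eta_i(2)=\eta_i(11)=3/4$. It succeeds whenever more margins equal $3$ than $-10$. By Chernoff's bound, it fails with probability at most $(0.6+2\sqrt{0.03})^N<0.95^N$.

## 5 Conclusion

We characterized sound black-box ensembles and found the optimal one for independent models. Weighted voting and the max-margin rule are its two regimes, separated at reliability one half.

Theorem 2 is a minimax statement about deterministic rules. Knowledge of the wrong labels, or of dependence between models, may allow more on a particular instance. For $\lambda<1$ we determined the critical radius, but not the exact optimum at finite $N$.

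## Appendix

Appendix A proves the soundness conditions. Appendix B proves Theorem 2, Appendix C treats flags, and Appendix D proves the results of Section 2.4.

Throughout, for $y\ne y'$ and $a\in\mathbb R$, we write $\langle a\rangle_{y,y'}$ for the report $(y,a)$ if $a\ge0$, and for $(y',-a)$ otherwise. Then
$$
m^y(\langle a\rangle_{y,y'})=a,\qquad \Delta\big(\langle a\rangle_{y,y'},\langle a'\rangle_{y',y}\big)=|a+a'|.\tag{3}
$$
We also partition the circle $\mathbb R/\mathbb Z$ into half-open arcs of lengths $\pi_1,\dots,\pi_C$, and write $y(\theta)$ for the label of the arc containing $\theta$.

## A Proofs of the Soundness Conditions

*Proof of Theorem 1.* The $\lambda$-diverse tuples are exactly the 1-Lipschitz maps into $(\mathcal S^N,D_\lambda)$. This gives sufficiency.

For necessity, take profiles $s\ne s'$ and let $\delta=D_\lambda(s,s')$. Let $\gamma:[0,1]\to\mathcal S^N$ move each coordinate from $s_i$ to $s_i'$ along its shortest path at constant speed. Then $D_\lambda(\gamma(a),\gamma(b))=\delta|a-b|$. Hence
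$$
F(x)=\gamma\big(\min\{1,\max\{0,x_1/\delta\}\}\big)
$$
is $\lambda$-diverse, with $F(0)=s$ and $F(\delta e_1)=s'$. If $c(s)=1$ and $\delta\le r$, soundness gives $g(s')=g(s)$.

If $c(s)=c(s')=1$ and $\delta\le2r$, then $\gamma(1/2)$ lies within $r$ of both profiles. So $g(s)=g(s')$. ∎

The next lemma lets us specify instances by their profiles alone.

**Lemma A.1 (Realization).** For every $\lambda\in(0,1]$, every random pair $(Y,s)\in[C]\times\mathcal S^N$ can be written as $(Y,F(X))$ for a $\lambda$-diverse tuple $F$ on $\mathbb R^{NC}$.

*Proof.* For $f\in\mathbb R^C$, let $G(f)$ report the top label and half the gap between the two largest entries. We claim that $\Delta(G(f),G(f'))\le\delta:=\|f-f'\|_\infty$.

Each order statistic moves by at most $\delta$, which proves the claim when the top labels agree. If they are $y\ne y'$, the two gaps sum to at most $(f_y-f_{y'})+(f'_{y'}-f'_y)\le2\delta$. This proves the claim, and also the remark after Definition 1.

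Split $x$ into blocks $x^{(i)}\in\mathbb R^C$ and put $F_i(x)=G(\lambda x^{(i)})$. Each $F_i$ is $\lambda$-Lipschitz, so $F$ is $\lambda$-diverse. For $s_i=(y_i,\rho_i)$, take $X^{(i)}=2\rho_ie_{y_i}/\lambda$. ∎

## B Proof of the Optimal Certified Accuracy

### B.1 Decomposing a Margin Law

We drop the index $i$. A minimizer $\eta$ exists by Helly's selection theorem and dominated convergence. By strict convexity, $H=\eta(T)$ is almost surely unique. Clipping to $[0,1]$ cannot increase the squared error, so $\eta$ is also optimal among all bounded nondecreasing functions.

**Lemma B.1 (Symmetric Decomposition).** On an enlarged probability space there is a variable $T'\ge0$ such that
$$
\Pr(Z=1\mid H,T')=H,\qquad M\le r+(2Z-1)T'.
$$

*Proof.* For bounded Lipschitz $\varphi$, the function $\eta+\varepsilon\,\varphi\circ\eta$ is nondecreasing when $|\varepsilon|$ is small. Optimality gives $\mathbb E[(Z-H)\varphi(H)]=0$, and hence $\mathbb E[Z\mid H]=H$.

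The function $\eta+\varepsilon\mathbf 1_{(t,\infty)}$ is nondecreasing for $\varepsilon>0$, so
$$
\mathbb E\big[(Z-H)\mathbf 1[T>t]\big]\le0.\tag{4}
$$
Let $h\in(0,1)$ be an atom of $H$, and let $t$ lie in the interval $\eta^{-1}(h)$. Then $\mathbf 1[T>t]=\mathbf 1[H>h]+\mathbf 1[T>t,H=h]$. The first term contributes zero to (4). Dividing the remaining inequality by $h(1-h)\Pr(H=h)$ gives
$$
\Pr(T>t\mid Z=1,H=h)\le\Pr(T>t\mid Z=0,H=h).\tag{5}
$$
For $t$ outside $\eta^{-1}(h)$, the two sides are equal. Thus (5) is a stochastic domination.

For each such atom, on the event $\{H=h,Z=0\}$, use the quantile coupling to draw $T'\le T$ with the law of $T$ given $\{H=h,Z=1\}$. Everywhere else, put $T'=T$. Since $M=r+(2Z-1)T$, the inequality in the lemma holds.

It remains to check the conditional probability.

- At an atom $h\in(0,1)$, the variables $T'$ and $Z$ are conditionally independent by construction.
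- Where $H\in\{0,1\}$, we have $Z=H$ almost surely.
- Elsewhere, $T'=T$ is almost surely a function of $H$. Indeed, only countably many level sets of $\eta$ contain more than one point, and those whose level is not an atom have probability zero.

In each case $\Pr(Z=1\mid H,T')=\Pr(Z=1\mid H)=H$. ∎

### B.2 Cross-Intersecting Families

**Lemma B.2 (Intersection Bound).** Let $Y\sim\pi$. Let $I\subseteq[N]$ contain each $i$ with probability $p_i$, independently of the other indices and of $Y$. Let $\mathcal A_1,\dots,\mathcal A_C$ be families of subsets of $[N]$ such that members of $\mathcal A_y$ and $\mathcal A_{y'}$ intersect whenever $y\ne y'$. Then
$$
\Pr(I\in\mathcal A_Y)\le\Psi(\pi_*,p_1,\dots,p_N).
$$

*Proof.* Closing the families under supersets preserves the hypothesis, so assume they are closed. Put $p_0=\pi_*$ and let $J$ be as in (2).

*Case $J=\emptyset$.* Let $q=\max_{i\ge0}p_i\le1/2$. Raising $p_1,\dots,p_N$ to $q$ can only increase the probability. Take independent uniform points $U_i$ on the circle, and put
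$$
I(\theta)=\{i:U_i\in[\theta,\theta+q)\}.
$$
For an independent uniform $\theta$, the pair $(y(\theta),I(\theta))$ has the law of $(Y,I)$.

Fix the $U_i$ and let $B=\{\theta:I(\theta)\in\mathcal A_{y(\theta)}\}$. Two points at circular distance at least $q$ have different labels and disjoint sets $I(\theta)$. So all distances in $B$ are below $q$. If $B$ is nonempty, rotate it to contain $0$. Then $B\subseteq(-q,q)$, and for each $a\in(0,q)$ it contains at most one of $a$ and $a-q$. Hence $B$ has measure at most $q$. Averaging over the $U_i$ proves the bound.

*Case $J\ne\emptyset$.* Define signs by $\sigma_0=1$ exactly when $Y=y_*$, and $\sigma_i=1$ exactly when $i\in I$. Let $\alpha(\tau)=\Pr(I\in\mathcal A_Y\mid\sigma_J=\tau)$.

Suppose $P(\tau)$ and $P(-\tau)$ are positive. We couple a sample $(Y,I)$ conditioned on $\tau$ with a sample $(Y',I')$ conditioned on $-\tau$, independently across coordinates.

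- An index $i\in J\cap[N]$ belongs to exactly one of $I,I'$.
- An index $i\in[N]\setminus J$ has $p_i\le1/2$, so we can arrange that it never belongs to both.
- If $0\in J$, exactly one of $Y,Y'$ equals $y_*$. Otherwise $\pi_*\le1/2$, and we take $Y=y(\theta)$ and $Y'=y(\theta+1/2)$.

Then $Y\ne Y'$ and $I\cap I'=\emptyset$, so $\alpha(\tau)+\alpha(-\tau)\le1$. The pair $\{\tau,-\tau\}$ thus contributes at most $\max\{P(\tau),P(-\tau)\}$ to $\Pr(I\in\mathcal A_Y)$. This also holds if one of the two probabilities vanishes. Summing over pairs gives (2). ∎

### B.3 Proof of Optimality

Fix a sound ensembler. For $t\in[0,\infty)^N$, labels $y\ne y'$ and $K\subseteq[N]$, define the profile
$$
s(y,y',K;t)_i=\begin{cases}\langle r+t_i\rangle_{y,y'},&i\in K,\\ \langle r-t_i\rangle_{y,y'},&i\notin K.\end{cases}
$$
By (3), every coordinate of $s(y,y',K;t)$ is at distance exactly $2r$ from the same coordinate of $s(y',y,K^c;t)$. By Theorem 1, the ensembler cannot certify the first as $y$ and the second as $y'$.

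Let $\mathcal A_y(t)$ consist of the sets $I$ such that $s(y,y',K;t)$ is certified as $y$ for all $y'\ne y$ and all $K\supseteq I$. If $I\in\mathcal A_y(t)$ and $I'\in\mathcal A_{y'}(t)$ were disjoint for some $y\ne y'$, then $K=I$ would give a forbidden pair, because $I^c\supseteq I'$. So these families satisfy the hypothesis of Lemma B.2.

Draw $Y\sim\pi$ and the tuples $(M_i,Z_i,H_i,T_i')$ of Lemma B.1 independently. Put $I=\{i:Z_i=1\}$. If $I\notin\mathcal A_Y(T')$, choose the first pair $(y',K)$, in a fixed order, that witnesses this. Otherwise choose $K=I$ and the first label $y'\ne Y$. There are finitely many choices, so this selection is measurable. By Lemma A.1, there is an instance with profile $s(Y,y',K;T')$.

Since $K\supseteq I$, model $i$ has margin at least $r+(2Z_i-1)T_i'\ge M_i$. The instance is therefore admissible. The ensembler fails on it whenever $I\notin\mathcal A_Y(T')$.

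Given $(H,T')$, the variables $Y,Z_1,\dots,Z_N$ are independent, with $Y\sim\pi$ and $Z_i$ Bernoulli of mean $H_i$. Lemma B.2 bounds the conditional certified accuracy by $\Psi(\pi_*,H_1,\dots,H_N)$. Taking expectations gives $V$. ∎

### B.4 Proof of Achievability

Order the ballots as follows. Negative ballots lie below positive ones. Positive ballots increase with their reliability, and negative ballots decrease with it. For a vector $b$ of ballots, let $-b$ be the vector with all signs reversed.

**Lemma B.3 (Properties of the Vote).**

1. Exactly one of $b$ and $-b$ passes.
2. If $b$ passes and $b'\ge b$ coordinatewise, then $b'$ passes.
3. If the reliabilities $p_i$ are fixed and the signs are independent with $\Pr(\sigma_i=1)=p_i$, then $b$ passes with probability $\Psi(p)$.

*Proof.* (1) Reversing the signs negates $\Sigma$ and keeps the same leader.

(2) A positive ballot of $b$ stays positive in $b'$, with $p_i'\ge p_i$. A negative ballot of $b'$ was negative in $b$, with $p_i'\le p_i$.

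Suppose the leader $i$ of $b$ is positive and the leader $j$ of $b'$ is negative. Then $p_j'\le p_j\le p_i\le p_i'\le p_j'$, so all four values are equal. The first-index rule forces $i=j$, a contradiction. Thus a positive leader in $b$ implies a positive leader in $b'$. There are now three cases.

- If $\max p_i=1$, the leader of $b$ is positive. Then $\max p_i'=1$ and the leader of $b'$ is positive.
- If $\max p_i<1=\max p_i'$, every ballot of reliability $1$ in $b'$ is positive.
- If both maxima are below $1$, then $\Sigma'\ge\Sigma\ge0$. If $\Sigma'=0$, then $\Sigma=0$, so both leaders are positive.

In each case $b'$ passes.

(3) If $J=\emptyset$, all weights vanish and the leader decides, which gives $\max p_i$. If $\max p_i=1$, the leader is almost surely positive. In that case $\Psi(p)=1$, because one of $P(\tau),P(-\tau)$ vanishes for each $\tau$.

Otherwise the leader belongs to $J$, the outcome depends only on $\tau=\sigma_J$, and $\Sigma=\ln(P(\tau)/P(-\tau))$. Exactly one member of each pair $\{\tau,-\tau\}$ passes, and its probability is the maximum of the two. This gives (2). ∎

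*IMV is well defined.* Let $b_i(m)$ be the ballot of model $i$ at margin $m$. It is nondecreasing in $m$, and $b_i(-m)\le-b_i(m)$, with equality unless $m=0$. For $y\ne y'$, (1) gives $m^{y'}(s)\le-m^y(s)$. Hence each ballot for $y'$ is at most the reversed ballot for $y$. This also holds for ballot $0$, since $y$ and $y'$ are not both $y_*$. By parts 1 and 2 of Lemma B.3, the two labels cannot both win.

*IMV is sound.* Suppose $s$ is certified as $y$ and $D_1(s,s')\le r$. By (1), $m^y(s')\ge m^y(s)-r\mathbf 1$. By part 2, $y$ wins at $m^y(s')$, so $g(s')=y$. Theorem 1 applies.

*IMV attains $V$.* On an admissible instance, suppose $Y$ wins at $M-r\mathbf 1$. By part 2, it also wins at $m^Y(F(X))-r\mathbf 1$ and at $m^Y(F(X))$. So it is predicted and certified.

The ballots at $M-r\mathbf 1$ are $(2Z_i-1,H_i)$, together with ballot $0$, which is positive with probability $\pi_*$. Given $H$, their signs are independent, and $\mathbb E[Z_i\mid H_i]=H_i$ by Lemma B.1. Part 3 shows that they pass with probability $V$. This completes the proof of Theorem 2. ∎

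**Estimated Laws.** Let $W(\nu,\mu)$ be the probability that $Y$ wins at $M-r\mathbf 1$ when IMV is built from the laws $\nu_i$ and the $M_i$ are drawn independently from $\mu_i$. The argument above shows that $W(\nu,\mu)$ is a lower bound on the guarantee of this rule under $\mu$. By Theorem 2, $W(\nu,\mu)\le W(\mu,\mu)$.

The winning event is increasing in $M$, so its sections in each coordinate are half-lines, possibly empty or all of $\mathbb R$. Replacing one law in the second argument therefore changes $W$ by at most the Kolmogorov distance. Hence
$$
W(\hat\mu,\mu)\ge W(\hat\mu,\hat\mu)-N\varepsilon\ge W(\mu,\hat\mu)-N\varepsilon\ge V-2N\varepsilon.
$$

## C Proofs for Flag Certificates

*Proof of Theorem 3.* Profiles at two inputs within distance $r$ are compatible, which gives sufficiency.

Conversely, any compatible profiles occur at two inputs at distance $r$. Where the labels agree, use a constant classifier with the prescribed flags at these two inputs. Where they differ, use a classifier that takes the two labels and never raises its flag. This gives necessity.

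For optimality, suppose $s$ and $s'$ are certified as different labels and have disjoint sets of raised flags. Let $s''$ have all flags down. Give it the labels of $s$ where $s$ is flagged, and the labels of $s'$ elsewhere. Then $s''$ is compatible with both profiles, a contradiction. So the flag sets of profiles certified as $y$ form families $\mathcal A_y$ to which Lemma B.2 applies.

For achievability, keep ballot $0$ and give model $i$ the fixed reliability $p_i$. Predict $y$ if the ballots pass when exactly the models predicting $y$ are positive. If no label passes, predict $y_*$. Certify the prediction if the ballots still pass when only the flagged models predicting it are positive.

By parts 1 and 2 of Lemma B.3, at most one label passes. Flagged labels persist in compatible profiles, so part 2 gives soundness. Part 3 gives the stated accuracy. ∎

## D Proofs of the Additional Properties

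### D.1 Proof of Theorem 4

*Sufficient condition.* Let $\varphi\ge0$ be bounded, with $\varphi(u)=\varphi(1-u)$. For $m\in\mathbb R^N$ with empirical quantile function $Q_m$, put
$$
L_\varphi(m)=\int_0^1\varphi(u)Q_m(u)\,du.
$$
This function is nondecreasing in $m$. It is odd, because $Q_{-m}(u)=-Q_m(1-u)$ almost everywhere. By (1), at most one label has $L_\varphi(m^y(s))>0$.

Sorting does not increase $\ell_\infty$ or $\ell_2$ distances. Hölder's inequality and (1) therefore give
$$
|L_\varphi(m^y(s))-L_\varphi(m^y(s'))|\le\ell\,D_\lambda(s,s'),\qquad \ell=\min\{\|\varphi\|_{L^1},\lambda\|\varphi\|_{L^2}\}.
$$
Predict the label with a positive score, or $y_*$ if there is none. Certify it if its score exceeds $r_N\ell$. With $\lambda=\lambda_N$, this rule is $\lambda_N$-sound by Theorem 1.

On an admissible instance, the true label has score at least $L_\varphi(M)$. By the Glivenko–Cantelli theorem and bounded convergence, almost surely
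$$
L_\varphi(M)\to\int_0^1\varphi(u)\,\frac{Q(u)+Q(1-u)}2\,du.
$$
For each $N$ we use one of two fixed choices of $\varphi$.

- If $r^*(\lambda_N)=\|R\|_{L^2}/\lambda_N$, take $\varphi=R$. The limit is $\|R\|_{L^2}^2$, and the threshold $r_N\ell$ is at most $\kappa\|R\|_{L^2}^2$.
- Otherwise take $\varphi=\mathbf 1[R>\kappa\|R\|_{L^\infty}]$. The threshold is at most $\kappa\|R\|_{L^\infty}\|\varphi\|_{L^1}$, and the limit is strictly larger.

In both cases the gap is bounded below independently of $N$, so the guarantee tends to $1$.

*Necessary condition.* Define
$$
a(u)=Q(u)-\min\Big\{0,\frac{Q(u)+Q(1-u)}2\Big\}.
$$
Then $a(u)\ge Q(u)$ and $a(u)+a(1-u)=2R(u)$.

Take $\theta,U_1,\dots,U_N$ independent and uniform. Put $Y=y(\theta)$ and $Y'=y(\theta+1/2)$, so that $\Pr(Y=Y')=\max\{0,2\pi_*-1\}$. When $Y\ne Y'$, let $s_i=\langle a(U_i)\rangle_{Y,Y'}$. When $Y=Y'$, use the first other label as the second subscript. Lemma A.1 realizes this as a $\lambda_N$-diverse instance. Its margins are i.i.d., and it is admissible with $M_i=Q(U_i)$.

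The map $(\theta,U)\mapsto(\theta+1/2,\mathbf 1-U)$ preserves the measure. It produces a second sample $(Y',s')$ with the law of $(Y,s)$. When $Y\ne Y'$, (3) gives $\Delta(s_i,s_i')=2R(U_i)$.

Almost surely $\max_iR(U_i)\le\|R\|_{L^\infty}$, and $\frac1N\sum_iR(U_i)^2\to\|R\|_{L^2}^2$. Since $\kappa>1$, outside an event of probability $o(1)$, the condition $Y\ne Y'$ implies $D_{\lambda_N}(s,s')\le2r_N$. By Theorem 1, at most one of the two samples is then certified correctly. Twice the certified accuracy is therefore at most $1+\Pr(Y=Y')+o(1)$, as claimed. ∎

### D.2 Proof of Proposition 5

Use the variables and profiles of Appendix B.3. The pair $(H,T')$ now takes finitely many values. Independently for each $i$, raise $Z_i$ to a Bernoulli variable $\tilde Z_i\ge Z_i$ whose mean given $(H_i,T_i')$ is $\tilde H_i=\max\{H_i,1/2\}$. Let $\tilde I=\{i:\tilde Z_i=1\}$.

For each value $(h,t)$ and each $K\subseteq[N]$, reserve an interval of length $2r$ in $\mathbb R$. On it, let the profile move at unit speed from $s(1,2,K;t)$ to $s(2,1,K^c;t)$. Place the intervals far enough apart to join their endpoint profiles at speed at most one, and keep the profile constant on the two remaining rays. This defines base models.

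If $Y=1$, let $X$ be the left endpoint of interval $(H,T',\tilde I)$. If $Y=2$, let $X$ be the right endpoint of interval $(H,T',\tilde I^c)$. The margins are $r+(2\tilde Z_i-1)T_i'\ge M_i$. They are independent, and the instance is admissible.

The closed $r$-balls around the endpoints of an interval share its midpoint. Any classifier is therefore robustly correct at no more than one endpoint of each interval. Its robust accuracy is at most
$$
\mathbb E\sum_{K\subseteq[N]}\max\big\{\pi_1\Pr(\tilde I=K\mid H),\ \pi_2\Pr(\tilde I=K^c\mid H)\big\}.
$$
The sum is the second expression in (2) for the vector $(\pi_*,\tilde H_1,\dots,\tilde H_N)$, taken over all $N+1$ coordinates. Coordinates equal to $1/2$ sum out. If none remains, the value is $1/2=\pi_*$. In either case the sum equals $\Psi(\pi_*,H_1,\dots,H_N)$, whose expectation is $V$. ∎
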